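# How much is enough? The risk of graph (over)smoothing at every depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We study ridge regression on node features smoothed by $k$ rounds of mean aggregation on a latent space random graph. For a Gaussian regression problem and a Gaussian classification problem, Keriven (2022) proved that one round can lower the risk, although infinitely many rounds erase the signal. We determine the whole risk curve. The test risk converges to a deterministic limit *uniformly over all depths* $0\le k\le\infty$, with no lower bound on the kernel, and also on sparse graphs whose average degree diverges arbitrarily slowly. For regression, this gives a necessary and sufficient condition for smoothing to help. For classification, we remove the assumption of well-separated classes: at every separation $m>0$, smoothing helps exactly when the ridge parameter is below a positive critical value. For large $m$, we locate the optimal depth $m^2/(3\log 2)+O(\log m)$ up to rounding, and show that oversmoothing takes of order $e^{2m^2/3}$ layers. Finally, we find the sharp exponent of the graph size needed in high dimension.

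## 1 Introduction

A layer of a message-passing Graph Neural Network (GNN) combines the features of each node with those of its neighbors. The simplest rule is *mean aggregation*, a weighted average. Averaging removes noise, but repeated averaging makes all nodes of a connected graph look alike. This is known as *oversmoothing* [11, 15], and it raises the question of how many layers to use.

Keriven [8] exhibited both effects in one model. Each node has a latent vector in $\mathbb R^d$, its features are a projection of this vector, and the edge weights are given by a Gaussian kernel plus a constant $\epsilon>0$. Let $\mathcal R^{(k)}$ be the test risk of ridge regression after $k$ rounds. The two main theorems of [8] give conditions under which some $k^\star>0$ satisfies
$$\mathcal R^{(k^\star)}<\min(\mathcal R^{(0)},\mathcal R^{(\infty)}).\tag{1}$$
Both are proved by comparing $k=1$ with $k=0$, and finite depths $k\ge2$ are treated heuristically. The classification theorem requires class means $\pm\mu$ with $\|\mu\|\gtrsim\sqrt d$, and an exact expression of the risk is left open even for $k=1$. Both theorems require $\epsilon>0$ and a number of nodes $n$ exponential in $d$, which [8] attributes to the method of proof.

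We strengthen these theorems in four ways.

- **All depths.** We prove a limit for $\mathcal R^{(k)}$ with an error bound independent of $k$ (Theorem 1). It allows $\epsilon=0$ and sparse random edges. For regression, the limit is the curve predicted in [8] (Theorem 3).
- **All separations.** For classification, we give the one-step risk in closed form. Whenever the projection of $\mu$ is nonzero, smoothing helps in the limit if and only if the ridge parameter is below a critical value $\lambda_c\in(0,\infty)$ (Theorem 4).
- **The optimal depth.** For large $\|\mu\|$, we compute $k^\star$ and the profile of oversmoothing (Theorem 5). The signal decays at a rate of order $e^{-2\|\mu\|^2/3}$ per layer, whereas the heuristic of [8] suggests $e^{-\|\mu\|^2/2}$.
- **The size of the graph.** Exponential size is necessary at subexponential depths, and we find the exact exponent (Theorem 6).

**Related Work.** The closest work is [8], whose model we use. Later quantitative studies of depth mostly concern block models. Wu, Chen, Wang and Jadbabaie [17] compare a mixing effect with a denoising effect on the contextual stochastic block model, and place their turning point at depth $O(\log n/\log\log n)$; see also [16, 1]. In that model the feature noise is independent of the graph. Here the two come from the same latent vectors, and the optimal depth does not grow with $n$. Convergence of GNNs on latent space graphs is studied in [9, 13, 10], for a fixed number of layers, compact latent spaces and, when edges are random, degrees at least of order $\log n$. Oracle inequalities for GNNs under a locality condition are given in [4].

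Our limit operator is the diffusion map operator [5]. Its action on a single Gaussian is familiar from mean shift [3], and the link between its slow modes and transitions between clusters appears in [14]. Metastability of Metropolis chains on Gaussian mixtures is studied in [12]. Summing one-step errors to obtain bounds uniform in time is a classical idea for particle systems [6]. El Karoui [7] observed that unscaled Gaussian kernel matrices become trivial in high dimension, and Biroli and Mézard [2] describe transitions of kernel density estimators when $\log n$ is proportional to $d$.

**Outline.** Section 2 sets up the model and Section 3 states the uniform limit. Regression is treated in Section 4, classification in Section 5, and the size of the graph in Section 6. Complete proofs are in the Appendix.

## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for Euclidean and operator norms, $|S|$ for a determinant, and $\mathcal N_{\mu,\Sigma}$ for a Gaussian law or its density. For a random vector $U$, let $\|U\|_{\psi_2}=\inf\{t>0:\mathbb Ee^{\|U\|^2/t^2}\le2\}$. Positive constants $C,c$ may change from line to line. Unless stated otherwise, they depend only on the number $c_0$ below.

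**Semi-supervised learning.** The data are a symmetric adjacency matrix $A=(a_{ij})$ on $n$ nodes, a matrix $Z$ of features $z_i\in\mathbb R^p$, and the labels $y_i\in\mathbb R$ of the first $n_{\rm tr}$ nodes. The other $n_{\rm te}$ nodes form the test set. We assume $n_{\rm tr},n_{\rm te}\ge c_0n$ for a fixed $c_0>0$.

**Smoothing and learning.** Let $D_i=\sum_ja_{ij}$, let $L=\operatorname{diag}(D_i)^{-1}A$, and let $Z^{(k)}=L^kZ$ have rows $z_i^{(k)}$. For $\lambda>0$, set
$$\hat\beta^{(k)}=\Big(\lambda I+\frac{Z_{\rm tr}^{(k)\top}Z_{\rm tr}^{(k)}}{n_{\rm tr}}\Big)^{-1}\frac{Z_{\rm tr}^{(k)\top}Y_{\rm tr}}{n_{\rm tr}},\qquad \mathcal R^{(k)}=\frac{\|Y_{\rm te}-Z_{\rm te}^{(k)}\hat\beta^{(k)}\|^2}{n_{\rm te}}.$$
Our graphs have a loop at every node. Hence $L^k$ converges, and $\mathcal R^{(\infty)}=\lim_k\mathcal R^{(k)}$ exists.

**Random graph model.** The pairs $(x_i,y_i)$ are independent copies of $(X,y)\in\mathbb R^d\times\mathbb R$, and $z_i=M^\top x_i$ with $M^\top M=I_p$. Let $W_g(x,x')=e^{-\|x-x'\|^2/2}$, $\epsilon\ge0$ and $0<\alpha\le1/(1+\epsilon)$. We set $a_{ii}=1$. Given all the pairs $(x_i,y_i)$, the weights $a_{ij}\in[0,1]$ for $i<j$ are independent. The law of $a_{ij}$ is determined by $\{x_i,x_j\}$ and has mean
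$$\alpha\big(\epsilon+W_g(x_i,x_j)\big).$$
In the *weighted graph*, each weight equals this mean and $\alpha=1/(1+\epsilon)$. This is the model of [8], since rescaling $A$ does not change $L$. Bernoulli weights give sparse random graphs with loops added.

**The limit curve.** Define
$$w(x)=\mathbb EW_g(x,X),\qquad Tf(x)=\frac{\mathbb E[W_g(x,X)f(X)]}{w(x)},\qquad f_0(x)=M^\top x,\qquad f_k=T^kf_0.$$
The operator $T$ is a Markov kernel. Let $R_k=\mathbb E(y-\beta_k^\top f_k(X))^2$, where $\beta_k$ minimizes $\mathbb E(y-\beta^\top f_k(X))^2+\lambda\|\beta\|^2$, and let $R_\infty=\mathbb Ey^2$. Comparison with $\beta=0$ shows that $R_k\le R_\infty$. We call smoothing **beneficial** if $R_k<R_0$ for some $k$.

## 3 From finite smoothing to oversmoothing

Two numbers control the distance between $\mathcal R^{(k)}$ and $R_k$. The first measures the share of a node's degree that comes from its loop and from $\epsilon$:
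$$\delta=\mathbb E\frac{\eta}{\eta+w(X)},\qquad\text{where }\ \eta=\epsilon+\frac1{\alpha(n-1)}.$$
We write $\bar\delta=\delta\log(e/\delta)$. The second measures the decay of the limit features. With $X'$ obtained from $X$ by one step of $T$, it is
$$\Gamma=\|y\|_{\psi_2}+\sum_{k\ge0}\Gamma_k,\qquad\text{where }\ \Gamma_k=\|f_k(X)\|_{\psi_2}+\|f_k(X')\|_{\psi_2}.$$

**Theorem 1 (Risk at every depth).** *If $\Gamma<\infty$, then*
$$\mathbb E\sup_{k\ge0}\frac1n\sum_{i=1}^n\|z_i^{(k)}-f_k(x_i)\|^2\le C\,\Gamma^2\,\bar\delta.\tag{2}$$
*Moreover, for every $\rho\in[\bar\delta,1]$, with probability at least $1-\rho$,*
$$\sup_{0\le k\le\infty}|\mathcal R^{(k)}-R_k|\le C\,\Gamma^2\Big(1+\frac{\Gamma^2}\lambda\Big)^2\sqrt{\bar\delta/\rho}.\tag{3}$$

The graph may be disconnected, and no spectral gap of $L$ is used. The difficulty is that degrees are very uneven, so $L$ need not contract the norm in (2). It does contract the degree-weighted norm $(\frac1n\sum_iD_i\|v_i\|^4)^{1/4}$. We add up the one-step errors in that norm, and return to (2) by Cauchy–Schwarz. This last step involves only the *average* of $1/D_i$, so the smallest degree plays no role. The proof is in Appendix A.

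**Corollary 2.** *Fix $\lambda$, $M$ and the law of $(X,y)$, with $\Gamma<\infty$. Let $\epsilon\to0$ and $\alpha n\to\infty$ at arbitrary rates. If smoothing is beneficial, then with probability tending to one, every minimizer $k^\star$ of $\mathcal R^{(k)}$ minimizes $R_k$ and satisfies (1) with a margin bounded away from zero. Otherwise, $\mathcal R^{(0)}-\inf_k\mathcal R^{(k)}\to0$ in probability.*

*Proof.* Since $w>0$, dominated convergence gives $\delta\to0$, so the left side of (3) tends to zero in probability. Since $\Gamma_k\to0$, we have $R_k\to R_\infty\ge R_0$. In the beneficial case, the minimizers of $R_k$ therefore form a nonempty finite set, and all other values exceed the minimum by a fixed amount. In the other case, $\inf_kR_k=R_0$. ∎

## 4 Finite smoothing: linear regression

Let $X\sim\mathcal N_{0,\Sigma}$ with $\Sigma$ positive definite, and $y=X^\top\beta^\star$. Put $B=(I+\Sigma^{-1})^{-1}$. As in [8], define
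$$R_{\rm reg}(S)=\big\|\big(I-S^{1/2}M(\lambda I+M^\top SM)^{-1}M^\top S^{1/2}\big)\Sigma^{1/2}\beta^\star\big\|^2.$$

**Theorem 3 (Regression risk at every depth).** *Theorem 1 applies with $R_k=R_{\rm reg}(B^{2k}\Sigma)$ and*
$$\delta\le\eta\,|I+\Sigma|,\qquad\Gamma\le C\|\Sigma^{1/2}\beta^\star\|+C\sqrt{p\|\Sigma\|}\,(1+\|\Sigma\|).$$
*In particular, smoothing is beneficial if and only if $R_{\rm reg}(B^{2k}\Sigma)<R_{\rm reg}(\Sigma)$ for some $k$.*

For a fixed problem and a fixed confidence level on the weighted graph, the error is $O(\sqrt{\eta\log(1/\eta)})$ at all depths, with $\eta\asymp\epsilon+1/n$. The bound of [8] concerns $k=1$ and is of order $\epsilon^{1/5}+\mathrm{poly}(1/\epsilon)\log n/\sqrt n$.

### 4.1 Sketch of proof

One step of $T$ from $x$ has law $\mathcal N_{Bx,B}$, so $f_k(x)=M^\top B^kx$. This computation is the basis of the prediction in [8]. Since $\|B\|<1$, the series defining $\Gamma$ converges, and Theorem 1 proves the prediction. Details are in Appendix B.

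### 4.2 An example where the first layer hurts

The assumption made in [8] is $R_1<R_0$. It is strictly stronger than our condition. Take $\Sigma=\operatorname{diag}(1,1/3)$, $M=(1,2\sqrt3)^\top/\sqrt{13}$ and $\beta^\star=(1,-\sqrt3)^\top$. For independent standard Gaussians $\xi_1,\xi_2$, we have $y=\xi_1-\xi_2$, and $f_k(X)$ is proportional to $\xi_1+2^{1-k}\xi_2$. Thus
$$\lim_{\lambda\to0}R_k=2-\frac{(1-2^{1-k})^2}{1+4^{1-k}}.$$
This equals $9/5$, $2$ and $25/17$ for $k=0$, $1$ and $3$. For small $\lambda$, we get $R_3<R_0<R_1$.

## 5 Finite smoothing: classification

Let $y$ be uniform on $\{-1,1\}$, and let $X\sim\mathcal N_{y\mu,I}$ given $y$. Write
$$m=\|\mu\|,\qquad a=\|M^\top\mu\|,\qquad q=e^{-m^2/2},\qquad F(t,v)=\frac{(\lambda+v)^2+vt}{(\lambda+v+t)^2}.$$
We assume $a>0$, so that $0<a\le m$. The number $F(t,v)$ is the ridge risk of a scalar feature with class means $\pm\sqrt t$ and variance $v$ within each class.

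**Theorem 4 (Beneficial smoothing at every separation).** *Theorem 1 applies with $\delta\le2^{d+1}\eta$ and $\Gamma\le C\sqrt p+e^{C(1+m^2)}$. The curve $R_k$ depends only on $(m,a,\lambda)$, with $R_0=F(a^2,1)$ and*
$$R_1=F\Big(a^2\big(1-\tfrac q2\big)^2,\ \frac{1+a^2q(2-q)}4\Big).\tag{4}$$
*There is a number $\lambda_c=\lambda_c(m,a)$ such that smoothing is beneficial if and only if $\lambda<\lambda_c$. It satisfies*
$$\frac{(1-q)^3}{4q}\le\lambda_c<\infty.\tag{5}$$

The left side of (5) is positive for every $m>0$ and grows like $e^{m^2/2}/4$. With Corollary 2, this recovers the existence theorem of [8] under a condition on $\mu$ that does not involve $d$. Since $\lambda_c$ is finite, some condition linking $\mu$ and $\lambda$ is unavoidable.

**Theorem 5 (Optimal depth and oversmoothing profile).** *Fix $\lambda,a_0>0$ and put $\kappa=e^{-2m^2/3}$. The following hold for large $m$, uniformly over $a\in[a_0,m]$, with constants depending on $\lambda$ and $a_0$.*

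*(i) For all $k\ge0$,*
$$\big|R_k-F(a^2e^{-4\kappa k},4^{-k})\big|\le Ce^{-cm}.$$

*(ii) Every minimizer $k^\star$ of $R_k$ lies in $[k_0-Ce^{-cm},\,k_0+1+Ce^{-cm}]$, where*
$$k_0=\frac{m^2}{3\log2}+\log_4\frac{3(3\lambda+a^2)}{32\lambda^2}.$$

*(iii) Let $R_{\rm Bayes}=\mathbb E(y-\mathbb E[y\mid X])^2$. At depth $k=\lceil m^2\rceil$, as $m\to\infty$,*
$$\lim_{\lambda\to0}R_k\le\Big(\frac4\pi+o(1)\Big)R_{\rm Bayes}.$$

The risk thus falls quickly to a plateau, has its minimum at depth of order $m^2$, and rises to $1$ over depths of order $e^{2m^2/3}$. For each fixed large $m$, Corollary 2 transfers (ii) to large graphs. By (iii), a linear predictor on the smoothed projections comes within a factor $4/\pi$ of the best nonlinear predictor that sees the whole latent vector.

### 5.1 Sketch of proof and intuition

Orthogonally to $\mu$, each layer halves the features. Along $\mu$, the walk $T$ first chooses a class $\sigma=\pm1$, then moves halfway to $m\sigma$ and adds Gaussian noise. Started from a random point of one class, it chooses the other class with probability *exactly* $q/2$. This identity and a Gaussian integration by parts give (4), from which the lower bound in (5) follows.

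Later layers mix the classes much less. The walk moves toward nodes of high degree, and its variance within a class falls from $1$ to $2/3$. **The probability of changing class then drops from $\frac12e^{-m^2/2}$ to about $e^{-2m^2/3}$.** An additional layer gains about $4^{-k}$ in variance and loses about $\kappa$ in signal, and $k_0$ is the depth at which these balance. Appendix C proves this by reversing time at a change of class.

## 6 How large must the graph be?

Define
$$H=\tfrac12\log|I+\Sigma|+\tfrac12\operatorname{tr}B\quad\text{for regression},\qquad H=\Big(\frac{\log2}2+\frac14\Big)d\quad\text{for classification}.$$

**Theorem 6 (Sharp threshold).** *Consider a sequence of regression or classification problems on the weighted graph, for which $\eta=(1+n\epsilon)/(n-1)$. Assume that $\lambda$ is fixed and that $\|\Sigma\|,\|\beta^\star\|$, respectively $\|\mu\|$, are bounded. Assume also that $n\to\infty$, $\log d=o(\log n)$ and $\log n=O(H)$. Fix $t\in(0,1/2]$.*

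*(i) If $\eta\le e^{-(1+t)H}$, then $\sup_{0\le k\le\infty}|\mathcal R^{(k)}-R_k|\to0$ in probability.*

*(ii) If $\eta\ge e^{-(1-t)H}$, then $\mathcal R^{(0)}-\min_{k\le\exp(t^2H/5)}\mathcal R^{(k)}\to0$ in probability.*

For classification with $\epsilon=0$ and $\lambda<\lambda_c$, smoothing of subexponential depth therefore starts to help at $n=(\sqrt2\,e^{1/4}+o(1))^d$, where $\sqrt2\,e^{1/4}\approx1.816$. The reason is that $w(X)$ is typically $e^{-H+o(H)}$. Below the threshold, the loop and the constant $\epsilon$ outweigh the Gaussian weights at most nodes, and aggregation merely rescales the features. The proof is in Appendix D.

## 7 Conclusion and outlooks

In both problems of [8], a single limit curve describes the risk at all depths. It determines whether smoothing helps and which depth is best.

Several questions remain. The bound (3) is polynomial in $1/\rho$, whereas the one-step bounds of [8] are logarithmic. Our bound on $\Gamma$ for classification is exponential in $m^2$, and we have not determined the threshold for $n$ when $m^2$ is proportional to $d$. Theorem 6(ii) uses the loops and the fixed bandwidth of the model, and does not cover arbitrarily large depths. Nonlinear layers are outside our analysis.

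# Appendix

The proofs follow the order of the main text. Three elementary tools, Lemmas 10–12, are collected in Appendix E.

## A Proof of Theorem 1

Put $N=\alpha(n-1)$ and $\theta(x)=\eta/(\eta+w(x))$. Then $N\eta=1+N\epsilon\ge1$ and $\mathbb E\theta(X)=\delta\ge1/n$.

### A.1 One step

**Lemma 7.** *Let $U=\sum_{j=1}^na_{1j}\big(f_k(x_j)-f_{k+1}(x_1)\big)$. Then*
$$\mathbb E\frac{\|U\|^4}{D_1^3}\le CN\eta\,\Gamma_k^4\,\delta\log^2(e/\delta),\qquad\mathbb E\frac1{D_1}\le\frac{C\delta}{N\eta}.$$

*Proof.* Condition on $x_1=x$. The pairs $(a_{1j},x_j)$, $j\ge2$, are then independent, and for any integrable $\phi$,
$$\sum_j\mathbb E[a_{1j}\phi(x_j)]=\phi(x)+N\epsilon\,\mathbb E\phi(X)+Nw(x)\,T\phi(x).\tag{6}$$
In particular, $D_1$ has mean $\bar D=N(\eta+w(x))=N\eta/\theta(x)\ge1$. It is a sum of independent variables in $[0,1]$, so $\mathbb Ee^{-D_1}\le e^{-(1-1/e)\bar D}$ and
$$\mathbb P(D_1<\bar D/2+1)\le e^{1-\bar D/8}.\tag{7}$$
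As $D_1\ge1$, this gives $\mathbb E[1/D_1]\le C/\bar D=C\theta(x)/(N\eta)$. Integrating over $x$ proves the second claim.

Let $u(x')=f_k(x')-f_{k+1}(x)$ and
$$V(x)=\|u(x)\|^4+\mathbb E\|u(X)\|^4+(T\|u\|^4)(x).$$
Since $Tu(x)=0$, (6) gives $\|\mathbb EU\|\le N\eta V^{1/4}$. It also gives $\sum_j\mathbb E[a_{1j}\|u(x_j)\|^r]\le\bar DV^{r/4}$ for $r=2,4$. Independent centered vectors satisfy
$$\mathbb E\Big\|\sum_jU_j\Big\|^4\le\sum_j\mathbb E\|U_j\|^4+3\Big(\sum_j\mathbb E\|U_j\|^2\Big)^2.$$
Using $a_{1j}^r\le a_{1j}$, we obtain $\mathbb E\|U\|^4\le CV((N\eta)^4+\bar D^2)$. Therefore
$$\mathbb E\Big[\frac{\|U\|^4}{D_1^3}\mathbf 1_{D_1\ge\bar D/2}\Big]\le CV\Big(N\eta\,\theta^3+\frac1{\bar D}\Big)\le CN\eta\,\theta V.$$

On the complementary event, use Jensen's inequality in the form $\|U\|^4/D_1^3\le\sum_ja_{1j}\|u(x_j)\|^4$. The event $\{D_1<\bar D/2\}$ is contained in $\{D_1-a_{1j}<\bar D/2\}$. The latter is independent of $(a_{1j},x_j)$, and its probability is bounded by (7). The contribution is thus at most $\bar DVe^{1-\bar D/8}\le CV/\bar D\le CN\eta\,\theta V$.

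It remains to integrate $\theta(x)V(x)$. By conditional Jensen, $\|f_{k+1}(X)\|_{\psi_2}\le\|f_k(X')\|_{\psi_2}$. Each of the three terms of $V$ is therefore the conditional fourth moment of a vector with $\psi_2$ norm at most $2\Gamma_k$. Lemma 11 concludes the proof. ∎

### A.2 All steps

For a matrix $v$ with rows $v_i$, let $\|v\|_D^4=\frac1n\sum_iD_i\|v_i\|^4$. Jensen's inequality and the symmetry of $A$ give
$$\|Lv\|_D^4\le\frac1n\sum_{i,j}a_{ij}\|v_j\|^4=\|v\|_D^4.$$
Let $\Phi_k$ have rows $f_k(x_i)$. Since $Z^{(k)}-\Phi_k=\sum_{j<k}L^{k-1-j}(L\Phi_j-\Phi_{j+1})$,
$$\sup_k\|Z^{(k)}-\Phi_k\|_D\le\Xi:=\sum_{j\ge0}\|L\Phi_j-\Phi_{j+1}\|_D.$$
By exchangeability, Lemma 7 and Minkowski's inequality, $\mathbb E\Xi^4\le CN\eta\,\Gamma^4\delta\log^2(e/\delta)$. Let $\Delta^2$ be the supremum in (2). Cauchy–Schwarz over the nodes gives $\Delta^2\le\Xi^2(\frac1n\sum_iD_i^{-1})^{1/2}$. Hence
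$$\mathbb E\Delta^2\le(\mathbb E\Xi^4)^{1/2}(\mathbb ED_1^{-1})^{1/2}\le C\Gamma^2\bar\delta,$$
which is (2).

### A.3 The risk

Consider either the training set or the test set. Let $\hat G_k$ and $\tilde G_k$ be the empirical second moment matrices of $(z_i^{(k)},y_i)$ and of $(f_k(x_i),y_i)$ on this set, and let $G_k=\mathbb E\tilde G_k$. Then $\|G_k\|\le C\Gamma^2$. Bounding the variance of each block in Frobenius norm and summing over $k$ gives
$$\mathbb E\sup_k\|\tilde G_k-G_k\|\le\frac C{\sqrt n}\Big(\|y\|_{\psi_2}^2+\sum_k\big(\Gamma_k^2+\Gamma_k\|y\|_{\psi_2}\big)\Big)\le\frac{C\Gamma^2}{\sqrt n}.$$
Next, let $\Lambda^2=\sup_k\frac1n\sum_i(y_i^2+\|f_k(x_i)\|^2)$. Replacing the supremum of the feature terms by their sum shows that $\mathbb E\Lambda^2\le C\Gamma^2$. By Cauchy–Schwarz,
$$\sup_k\|\hat G_k-\tilde G_k\|\le C(\Delta^2+\Delta\Lambda).\tag{8}$$
Since $1/n\le\bar\delta\le1$, we get $\mathbb E\sup_k\|\hat G_k-G_k\|\le C\Gamma^2\sqrt{\bar\delta}$.

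By Markov's inequality, with probability at least $1-\rho$, this supremum is at most $C\Gamma^2\sqrt{\bar\delta/\rho}\le C\Gamma^2$ on both sets. Lemma 12 gives (3) for finite $k$, and $k=\infty$ follows by taking the limit. ∎

## B Linear regression: proof of Theorem 3

By Lemma 10, $T(x,\cdot)=\mathcal N_{Bx,B}$, so $f_k(x)=M^\top B^kx$. Write $X=\Sigma^{1/2}\xi$ with $\xi$ standard Gaussian, and put $S=B^{2k}\Sigma$. Then $f_k(X)=M^\top S^{1/2}\xi$ and $y=\xi^\top\Sigma^{1/2}\beta^\star$. It follows that
$$\beta_k=(\lambda I+M^\top SM)^{-1}M^\top S^{1/2}\Sigma^{1/2}\beta^\star,\qquad R_k=\|\Sigma^{1/2}\beta^\star-S^{1/2}M\beta_k\|^2=R_{\rm reg}(S).$$

The vector $X'$ is centered Gaussian with covariance $B^2\Sigma+B\preceq B\Sigma+B=\Sigma$. Hence $\Gamma_k\le C\sqrt{p\|\Sigma\|}\,\|B\|^k$. As $\sum_k\|B\|^k=1+\|\Sigma\|$, the bound on $\Gamma$ follows.

Finally, Lemma 10 gives $w(X)=|I+\Sigma|^{-1/2}e^{-\xi^\top B\xi/2}$, and so
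$$\mathbb Ew(X)^{-t}=|I+\Sigma|^{t/2}\,|I-tB|^{-1/2}\qquad(t\le1).\tag{9}$$
Since $I-B=(I+\Sigma)^{-1}$, we get $\delta\le\eta\,\mathbb Ew(X)^{-1}=\eta|I+\Sigma|$. ∎

## C Classification

### C.1 Reduction to one dimension

Write $x=s\mu/m+x_\perp$ with $x_\perp\perp\mu$. Both the kernel and the law of $X$ factor along this decomposition. By Lemma 10, one step of $T$ halves $x_\perp$ and adds independent centered Gaussian noise of variance $1/2$ per coordinate.

Along $\mu$, we also record the class $\sigma_j$ of the point visited at time $j$. This gives a Markov chain, whose kernel we still call $T$:
$$\mathbb P(\sigma_{j+1}=\pm1\mid s_j,\sigma_j)=\frac{1\pm\tau(s_j)}2,\qquad s_{j+1}=\frac{s_j+m\sigma_{j+1}}2+\frac{\xi_{j+1}}{\sqrt2}.\tag{10}$$
Here $\tau(s)=\tanh(ms/2)$ and the $\xi_j$ are independent standard Gaussians. The dynamics are invariant under $(s,\sigma)\mapsto(-s,-\sigma)$. With $g_k(s)=\mathbb E[s_k\mid s_0=s]$,
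$$f_k(x)=\frac{g_k(s)}m\,M^\top\mu+2^{-k}M^\top x_\perp.\tag{11}$$

Start the chain from $\sigma_0=1$ and $s_0=m+\xi$, with $\xi$ standard Gaussian. Define the following functions of $\xi$, all with values in $[-1,1]$:
$$e_j=\mathbb E[\sigma_j\mid\xi],\qquad h_k=2^{-k}+\sum_{j=1}^k2^{j-k-1}e_j.$$
Then $h_{k+1}=(h_k+e_{k+1})/2$, and (10) gives $g_k(m+\xi)=2^{-k}\xi+mh_k$. Norms $\|\cdot\|_1$ and $\|\cdot\|_2$ of such functions refer to the law of $\xi$.

Because $M^\top M=I$, the components of $f_k(X)$ orthogonal to $M^\top\mu$ are centered and independent of the pair formed by $y$ and the component along $M^\top\mu$. They therefore receive no weight in $\beta_k$. By (11), given $y=\pm1$, the component along $M^\top\mu$ has mean $\pm b_k$ and variance $v_k$, where
$$b_k=a\,\mathbb Eh_k,\qquad v_k=4^{-k}+2^{1-k}\frac{a^2}m\mathbb E[\xi h_k]+a^2\operatorname{Var}h_k.\tag{12}$$
Its second moment is
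$$S_k=b_k^2+v_k=\frac{a^2}{m^2}\mathbb Eg_k(s_0)^2+4^{-k}\Big(1-\frac{a^2}{m^2}\Big).\tag{13}$$
The ridge coefficient is $b_k/(\lambda+S_k)$, so
$$R_k=F(b_k^2,v_k)=1-\frac{b_k^2(2\lambda+S_k)}{(\lambda+S_k)^2}.\tag{14}$$

### C.2 Proof of Theorem 4

**Bounds on $\delta$ and $\Gamma$.** We have $w=(w_++w_-)/2$, where $w_\pm(x)=2^{-d/2}e^{-\|x\mp\mu\|^2/4}$. Thus $\delta\le2\eta\,\mathbb E[1/w_+(X)\mid y=1]=2^{d+1}\eta$, by (9) with $\Sigma=I$.

In one dimension, $T$ preserves the set of odd functions that are nonnegative on $(0,\infty)$. Indeed, the mixture is symmetric, and $W_g(s,s')\ge W_g(s,-s')$ for $s,s'>0$. Let $K=(m+1)/\mathbb P(\xi>3m+1)$ and $V(s)=s+K\operatorname{sign}(s)$. For $s>0$, (10) gives
$$V(s)-TV(s)\ge\frac{s-m}2+2K\,\mathbb P\Big(\xi>\frac{s+m}{\sqrt2}\Big)\ge\frac{s+1}4\ge\frac{V(s)}{4K}.$$
For the middle inequality, the first term suffices when $s\ge2m+1$, and otherwise the second term is at least $2(m+1)$. By induction,
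$$|g_k(s)|\le\Big(1-\frac1{4K}\Big)^k(|s|+K).$$
Both $s_0$ and $s_1$ have $\psi_2$ norm at most $C(1+m)$. Summing (11) over $k$ gives $\Gamma\le C\sqrt p+CK^2\le C\sqrt p+e^{C(1+m^2)}$.

**The first layer.** The density of $s_0=m+\xi$ relative to $\mathcal N_{0,1}$ is $qe^{ms}$. Also, $(1-\tau(s))e^{ms}=1+\tau(s)$. Since $\tau$ is odd,
$$\mathbb E[1-\tau(s_0)]=q\,\mathbb E[1+\tau(\xi)]=q.$$
Gaussian integration by parts gives $\mathbb E[\xi\tau(s_0)]=\frac m2\mathbb E[1-\tau(s_0)^2]$. Inserting $h_1=(1+\tau(s_0))/2$ in (12), we get $b_1=a(1-q/2)$ and
$$4v_1=1+a^2\,\mathbb E[1-\tau(s_0)^2]+a^2\operatorname{Var}\tau(s_0)=1+a^2\big(1-(1-q)^2\big).$$
This proves (4), and shows that $S_1=\frac14+a^2(1-q/2)$.

**The critical value.** By (10), $\mathbb Es_{k+1}^2\le(\mathbb Es_k^2+m^2+1)/2$. Hence $\mathbb Eg_k(s_0)^2\le\mathbb Es_k^2\le m^2+1$, and (13) gives $S_k\le S_0=1+a^2$. By (14), $R_k<R_0$ if and only if
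$$\varrho_k(\lambda):=\frac{b_k^2}{a^2}\cdot\frac{(2\lambda+S_k)(\lambda+S_0)^2}{(2\lambda+S_0)(\lambda+S_k)^2}>1.$$
The logarithmic derivative of $(2\lambda+S)/(\lambda+S)^2$ in $\lambda$ is $-2\lambda/((2\lambda+S)(\lambda+S))$, which increases with $S$. So each $\varrho_k$ is continuous and nonincreasing. The set of $\lambda$ for which smoothing is beneficial therefore has the form $(0,\lambda_c)$.

For $k\ge1$, $h_k$ is a convex combination that gives positive weight to $e_1$, and $\mathbb Ee_1=1-q$. Thus $|b_k|<a$. Also $b_k\to0$, since $\Gamma<\infty$. Hence $\sup_{k\ge1}b_k^2<a^2$. Together with $\varrho_k\le(b_k^2/a^2)(1+S_0/\lambda)^2$, this shows that $\lambda_c<\infty$.

Finally, $S_1\le S_0$ implies $\varrho_1\ge(1-q/2)^2(\lambda+S_0)/(\lambda+S_1)$. We compute
$$(2-q)^2(\lambda+S_0)-4(\lambda+S_1)=(1-q)(3-q)-a^2q(2-q)-\lambda q(4-q).$$
The inequality $x\le\sinh x$ at $x=m^2/2$ gives $a^2q\le m^2q\le1-q^2$. The right side is therefore at least
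$$(1-q)\big[3-q-(1+q)(2-q)\big]-4\lambda q=(1-q)^3-4\lambda q.$$
So $\varrho_1>1$ whenever $\lambda<(1-q)^3/(4q)$, which proves (5). ∎

### C.3 Changes of class

In the rest of Appendix C, $m$ is large. The symbol $\zeta$ denotes any quantity bounded in absolute value by $Ce^{-cm}$, uniformly in all depth indices and in $a$. In particular, $\zeta$ absorbs powers of $m$. Let $u(s)=\min(|s-m|,|s+m|)$.

**Lemma 8.** *For $0\le\gamma\le1/4$ and $j\ge0$, we have $T^je^{\gamma u^2}\le3\exp(3^{-j}\gamma u^2)$.*

*Proof.* From $s_0=s$, the class $\sigma_1=\sigma$ is chosen with probability proportional to $p_\sigma=e^{-(s-m\sigma)^2/4}$. Given this choice, $u(s_1)\le|s_1-m\sigma|$, and $s_1-m\sigma$ is Gaussian with mean $(s-m\sigma)/2$ and variance $1/2$. By Lemma 10,
$$\mathbb E[e^{\gamma u(s_1)^2}\mid\sigma_1=\sigma]\le(1-\gamma)^{-1/2}e^{\gamma(s-m\sigma)^2/3}=(1-\gamma)^{-1/2}p_\sigma^{-4\gamma/3}.$$
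Moreover, $\mathbb E[1/p_{\sigma_1}]=2/(p_++p_-)\le2e^{u(s)^2/4}$. Jensen's inequality for the power $4\gamma/3\le1$ yields
$$Te^{\gamma u^2}\le(1-\gamma)^{-1/2}2^{4\gamma/3}e^{\gamma u^2/3}\le e^{2\gamma}e^{\gamma u^2/3}.$$
On iteration, the prefactors multiply to at most $e^{3\gamma}\le3$. ∎

**Lemma 9.** *Let $r=1-2\kappa$ and $\ell=\lceil m\rceil$. Then*
$$\mathbb P(\sigma_j\ne\sigma_{j+1})\le C\kappa\exp(3^{-j}m^2/6)\le Cq\qquad(j\ge0),\tag{15}$$
$$\|e_{j+1}-re_j\|_1=\zeta\kappa\qquad(j\ge2\ell).\tag{16}$$

*Proof.* **Time reversal.** Let $P$ be the law of $(\mu^\top X/m,y)$. Let $Q$ be the probability law on pairs $((s,\sigma),(s',\sigma'))$ with density proportional to $W_g(s,s')$ relative to $P\otimes P$. It is symmetric, and its conditional kernel is $T$. So $T$ is reversible for the marginal $\pi$ of $Q$. Completing the square gives
$$Q(\sigma\ne\sigma')=\frac\kappa{1+\kappa},\qquad s\mid(\sigma,\sigma')\sim\mathcal N_{m(2\sigma+\sigma')/3,\ 2/3}.\tag{17}$$
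Indeed, the total weight of $(\sigma,\sigma')$ is proportional to $e^{-m^2(\sigma-\sigma')^2/6}$. Given the classes, $(s,s')$ is Gaussian with precision matrix $\left(\begin{smallmatrix}2&-1\\-1&2\end{smallmatrix}\right)$ and linear term $(m\sigma,m\sigma')$.

The one-dimensional degree function is at least $2^{-3/2}e^{-u^2/4}$, so $dP/d\pi\le3e^{u^2/4}$. For a function $\chi(s,\sigma)$ with $|\chi|\le1$, set $\chi_j=T^j(\chi\,dP/d\pi)$. For the chain started from $P$ and any $\phi$, reversibility and Lemma 8 give
$$\mathbb E_P[\chi(s_0,\sigma_0)\phi(\sigma_j,\sigma_{j+1})]=\mathbb E_Q[\chi_j(s,\sigma)\phi(\sigma,\sigma')],\qquad|\chi_j|\le9\exp(3^{-j}u^2/4).\tag{18}$$

**Proof of (15).** By symmetry, the probability is unchanged if the chain starts from $P$. Take $\chi=1$ and $\phi=\mathbf 1_{\sigma\ne\sigma'}$, and put $\gamma=3^{-j}/4$. By (17), (18) and $u(s)\le|s-m\sigma|$, the probability is at most $9\kappa\,\mathbb Ee^{\gamma G^2}$ with $G\sim\mathcal N_{2m/3,\,2/3}$. By Lemma 10, this is at most $C\kappa e^{2\gamma m^2/3}$.

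**Proof of (16).** Let $\chi(m+\xi,1)$ be the sign of $(e_{j+1}-re_j)(\xi)$, and extend $\chi$ by $\chi(-s,-\sigma)=-\chi(s,\sigma)$. For $i\ge1$, $\chi_i$ is then an odd function of $s$ alone. Put
$$J=\int\chi_j\,d\mathcal N_{m,\,2/3},\qquad J'=\int\chi_j\,d\mathcal N_{m/3,\,2/3}.$$
By (17) and (18),
$$\|e_{j+1}-re_j\|_1=\mathbb E_Q[\chi_j(s)(\sigma'-r\sigma)]=\frac{(J-\kappa J')-r(J+\kappa J')}{1+\kappa}=\frac{2\kappa(J-J')+2\kappa^2J'}{1+\kappa}.$$
It suffices to show that $|J'|\le C$ and $J-J'=\zeta$.

Each of $J$ and $J'$ equals $\mathbb E\chi_{j-\ell}(s_\ell)$ for a chain with $s_0\sim\mathcal N_{m_0,\,2/3}$, where $m_0=m$ or $m/3$. As $j-\ell\ge\ell$, (18) and Lemmas 8 and 10 give, in both cases,
$$\mathbb E\chi_{j-\ell}(s_\ell)^2\le C\,\mathbb E\exp\big(9^{-\ell}(s_0-m)^2/2\big)\le C.\tag{19}$$

Couple each chain with the chain $\tilde s_i$ that has the same start and the same noise but always chooses the class $+1$. The law of $\tilde s_i$ is Gaussian, with mean $m-2^{-i}(m-m_0)\ge m/3$ and variance $2/3$. The probability that the two chains first differ at step $i+1$ is at most
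$$\mathbb E\frac1{1+e^{m\tilde s_i}}\le e^{-m^2/6}+\mathbb P(\tilde s_i<m/6)\le2e^{-m^2/48}.$$
The two laws of $s_\ell$ are therefore within total variation distance $4\ell e^{-m^2/48}+Cm2^{-\ell}=\zeta$. Cauchy–Schwarz and (19) give $J-J'=\zeta$ and $|J'|\le C$. ∎

### C.4 Proof of Theorem 5

Put $\omega_k=\kappa+4^{-k}$. Since $\kappa^{2/3}4^{-k/3}\le\omega_k$ and $q=e^{-m^2/18}\kappa^{2/3}$,
$$(k+1)2^{-k}q\le Ce^{-m^2/18}\,\omega_k.\tag{20}$$

**Proof of (i).** The recursion for $h_k$ gives
$$h_{k+1}-rh_k=2^{-k}\kappa+\sum_{j=0}^k2^{j-k-1}(e_{j+1}-re_j).$$
For $j<2\ell$, (15) gives $\|e_{j+1}-re_j\|_1\le Cq$. Using (16) for the other terms, and then (20), we get
$$\|h_{k+1}-rh_k\|_1\le C4^\ell2^{-k}q+\zeta\kappa=\zeta\omega_k.\tag{21}$$
Since $\sum_{i<k}r^{k-1-i}\omega_i\le2$, it follows that $\|h_k-r^k\|_1=\zeta$ for all $k$. As $|h_k|\le1$, also $\operatorname{Var}h_k=\zeta$.

By (15), $\|1-h_k\|_1\le Ckq$. Splitting at $|\xi|=2m$ gives
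$$|\mathbb E[\xi h_k]|=|\mathbb E[\xi(1-h_k)]|\le Cm(k+1)q.$$
By (20), the middle term of $v_k$ in (12) is therefore $\zeta\omega_k$. Finally, $r^k=e^{-2\kappa k}+O(\kappa)$ uniformly in $k$. We conclude that
$$b_k^2=a^2e^{-4\kappa k}+\zeta,\qquad v_k=4^{-k}+\zeta.\tag{22}$$
The derivatives of $F$ are
$$\partial_tF=-\frac{(\lambda+v)(2\lambda+v)+vt}{(\lambda+v+t)^3},\qquad\partial_vF=\frac{t(3\lambda+v+t)}{(\lambda+v+t)^3}.\tag{23}$$
These and the second derivatives are bounded on $t,v\ge0$. So (14) and (22) imply (i).

**Proof of (ii).** By (21) and the boundedness of the $h_k$, we have $\mathbb Eh_{k+1}=r\,\mathbb Eh_k+\zeta\omega_k$ and
$$\operatorname{Var}h_{k+1}=r^2\operatorname{Var}h_k+\zeta\omega_k=\operatorname{Var}h_k+\zeta\omega_k.$$
Consequently,
$$b_{k+1}^2-b_k^2=-4\kappa b_k^2+\zeta\omega_k,\qquad v_{k+1}-v_k=-\tfrac34\,4^{-k}+\zeta\omega_k.\tag{24}$$
We consider three ranges of $k$, and use the mean value theorem in the first two.

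*Case $k<m$.* Here $\kappa=\zeta4^{-k}$. By (22) and (23), $\partial_vF\ge cm^{-6}$ on the segment from $(b_k^2,v_k)$ to $(b_{k+1}^2,v_{k+1})$. Hence $R_{k+1}-R_k\le(-cm^{-6}+\zeta)4^{-k}<0$.

*Case $m\le k\le1/\kappa$.* Put $t=a^2e^{-4\kappa k}\in[a^2e^{-4},a^2]$. The segment is within distance $\zeta$ of $(t,0)$, so (23) and (24) give
$$R_{k+1}-R_k=\frac t{(\lambda+t)^3}\Big[8\lambda^2\kappa-\tfrac34(3\lambda+t)4^{-k}+\zeta\omega_k\Big].$$
Since $(a^2-t)4^{-k}\le4a^2\kappa k4^{-k}=\zeta\kappa$, we may replace $t$ by $a^2$ inside the bracket. By the definition of $k_0$, the bracket becomes
$$8\lambda^2\kappa\big[1-4^{k_0-k}+\zeta(1+4^{k_0-k})\big].$$
It is negative for $k<k_0-Ce^{-cm}$ and positive for $k>k_0+Ce^{-cm}$.

*Case $k>1/\kappa$.* By (i),
$$R_k-R_\ell\ge F(a^2e^{-4},0)-F(a^2,0)+\zeta\ge cm^{-4}+\zeta>0.$$

A minimizer thus satisfies $m\le k^\star\le1/\kappa$. The inequalities $R_{k^\star+1}\ge R_{k^\star}$ and $R_{k^\star}\le R_{k^\star-1}$ then give (ii).

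**Proof of (iii).** The limit of $R_k$ as $\lambda\to0$ is the risk of the best linear predictor. Use the coefficient $1/a$ on the component of $f_k$ along $M^\top\mu$. Given $y=1$, this component is $ah_k$ plus $2^{-k}$ times a standard Gaussian. Hence
$$\lim_{\lambda\to0}\sqrt{R_k}\le\|1-e_1\|_2+\|h_k-e_1\|_2+2^{-k}/a.$$
For $1\le j\le k$, (15) gives
$$\|e_j-e_1\|_2^2\le4\sum_{1\le i<j}\mathbb P(\sigma_i\ne\sigma_{i+1})\le Cke^{-11m^2/18}.$$
At $k=\lceil m^2\rceil$, both $\|h_k-e_1\|_2$ and $2^{-k}/a$ are therefore $o(\sqrt{q/m})$.

Now $e_1=\tanh(ms_0/2)$, while $\mathbb E[y\mid X]=\tanh(\mu^\top X)$. For $\gamma\in\{1/2,1\}$, the substitution $t=ms$ gives
$$\mathbb E\big(1-\tanh(\gamma ms_0)\big)^2=\frac q{m\sqrt{2\pi}}\int_{\mathbb R}\frac{4e^t}{(1+e^{2\gamma t})^2}\,e^{-t^2/(2m^2)}\,dt.$$
By dominated convergence, the integral tends to $4$ for $\gamma=1/2$ and to $\pi$ for $\gamma=1$. These two cases are $\|1-e_1\|_2^2$ and $R_{\rm Bayes}$, which proves (iii). ∎

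## D Proof of Theorem 6

**Degrees.** For regression, $\operatorname{tr}B\le\log|I+\Sigma|$, so $\operatorname{tr}B^2\le\operatorname{tr}B\le H$. Since $-\log(1-x)\le x+x^2$ for $|x|\le1/2$, (9) gives
$$\mathbb Ew(X)^{\mp t}\le e^{\pm tH+t^2H/2}.$$
For classification, the same bounds hold with an extra factor $2$. To see this, condition on $y=1$, so that $w_+(X)$ has the law just considered with $\Sigma=I$. Then use $w^{-t}\le2w_+^{-t}$ and $w^t\le w_+^t+w_-^t$, together with $\mathbb Ew_-(X)^t\le\mathbb Ew_+(X)^t$, which follows from Lemma 10.

As $\theta\le(\eta/w)^t$ and $1-\theta\le(w/\eta)^t$, we obtain
$$\delta\le2e^{-t^2H/2}\ \text{ in case (i)},\qquad1-\delta\le2e^{-t^2H/2}\ \text{ in case (ii)}.$$

**Proof of (i).** The assumptions give $H\to\infty$, $\log p=o(H)$ and $\Gamma=O(\sqrt p)$. Apply (3) with $\rho=\sqrt{\bar\delta}$.

**Proof of (ii).** Let $\gamma=1/(1+n\epsilon)$ and $L_0=\gamma I+(1-\gamma)\mathbf 1\mathbf 1^\top/n$. Put
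$$K_i=\sum_{j\ne i}W_g(x_i,x_j),\qquad\vartheta_i=\frac{K_i}{1+n\epsilon+K_i}.$$
Row $i$ of $L$ is $1-\vartheta_i$ times row $i$ of $L_0$, plus $\vartheta_i$ times a probability vector. By concavity, $\mathbb E\vartheta_i^2\le\mathbb E\vartheta_i\le1-\delta$.

The matrix $L_0$ contracts the Frobenius norm, and every row of $L^jZ$ has norm at most $\max_i\|z_i\|=O_{\mathbb P}(\sqrt{p\log n})$. Use $L^k-L_0^k=\sum_{j<k}L_0^{k-1-j}(L-L_0)L^j$. Simultaneously for all $k\le e^{t^2H/5}$, this gives
$$\frac{\|L^kZ-L_0^kZ\|_F}{\sqrt n}\le2k\Big(\frac1n\sum_i\vartheta_i^2\Big)^{1/2}\max_i\|z_i\|=O_{\mathbb P}\big(e^{-t^2H/20}\sqrt{p\log n}\big).$$
Also, $L_0^kZ=\gamma^kZ+(1-\gamma^k)\mathbf 1\bar z^\top$, where the sample mean satisfies $\|\bar z\|=O_{\mathbb P}(\sqrt{p/n})$.

The empirical second moment matrices of $(z_i,y_i)$ are within $O_{\mathbb P}(p/\sqrt n)$ of their expectation, whose norm is bounded. Apply (8) with $\gamma^kz_i$ in place of $f_k(x_i)$, so that $\Lambda=O_{\mathbb P}(\sqrt p)$. Uniformly in the stated range of $k$, the training and test matrices $\hat G_k$ are then within $o_{\mathbb P}(1)$ of the second moment matrix of $(\gamma^kM^\top X,y)$. By Lemma 12, and with the same uniformity,
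$$\mathcal R^{(k)}=R_0(\lambda\gamma^{-2k})+o_{\mathbb P}(1).$$
Here $R_0(\cdot)$ is the unsmoothed limit risk as a function of the ridge parameter. It is nondecreasing by Lemma 12, and $\gamma\le1$. This proves (ii). ∎

## E Technical lemmas

The first lemma is standard and follows by completing the square.

**Lemma 10 (Gaussian integrals).** *With $B=(I+\Sigma^{-1})^{-1}$,*
$$W_g(x,x')\,\mathcal N_{\mu,\Sigma}(x')=|I+\Sigma|^{-1/2}e^{-\frac12(x-\mu)^\top(I+\Sigma)^{-1}(x-\mu)}\,\mathcal N_{\mu+B(x-\mu),\,B}(x').$$
*If $G\sim\mathcal N_{b,v}$ is scalar and $2\gamma v<1$, then $\mathbb Ee^{\gamma G^2}=(1-2\gamma v)^{-1/2}\exp\big(\gamma b^2/(1-2\gamma v)\big)$.*

**Lemma 11 (Weighted moments).** *If $0\le\theta\le1$, $\mathbb E\theta=\delta>0$ and $\|U\|_{\psi_2}\le K$, then $\mathbb E[\theta\|U\|^4]\le CK^4\delta\log^2(e/\delta)$.*

*Proof.* Take $K=1$. For any $t>0$, we have $\theta\|U\|^4\le\theta t^4+Ce^{-t^2/2}e^{\|U\|^2}$. Take expectations with $t^2=2\log(e/\delta)$. ∎

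**Lemma 12 (Ridge regression).** *For a positive semidefinite matrix $G=\left(\begin{smallmatrix}S&b\\b^\top&v\end{smallmatrix}\right)$ of size $p+1$, let $\beta(G)=(\lambda I+S)^{-1}b$ and $\phi(G)=(-\beta(G),1)$. Let $\Psi(G,G')=\phi(G)^\top G'\phi(G)$, the risk when $G$ and $G'$ are the training and test second moment matrices.*

*If $G,G_1,G_2$ are positive semidefinite with norm at most $K$, and $\|G_i-G\|\le t$ for $i=1,2$, then*
$$|\Psi(G_1,G_2)-\Psi(G,G)|\le2(1+K/\lambda)^2t.$$
*Moreover, $\Psi(G,G)$ is nondecreasing in $\lambda$.*

*Proof.* Comparing the ridge objective at $\beta(G)$ and at $0$ gives $\|\phi(G)\|^2\le1+K/\lambda$, and likewise for $G_1$. The identity
$$\beta(G_1)-\beta(G)=(\lambda I+S_1)^{-1}\big(b_1-b-(S_1-S)\beta(G)\big)$$
gives $\|\phi(G_1)-\phi(G)\|\le t\|\phi(G)\|/\lambda$. Replacing $G_2$ by $G$ changes $\Psi$ by at most $(1+K/\lambda)t$. Replacing $G_1$ by $G$ then changes it by at most $2(K/\lambda)(1+K/\lambda)t$. Finally,
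$$\frac{d}{d\lambda}\Psi(G,G)=2\lambda\,b^\top(\lambda I+S)^{-3}b\ge0.\qquad∎$$
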